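\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}

\title{Decay rate of nonlinear partial autocorrelation coefficients of FARIMA and long-memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a causal linear process with i.i.d.\ innovations and memory parameter $d$, we prove that the best predictor based on $n$ observations, linear or not, has relative excess mean squared error $(d_\kappa^2/\kappa+o(1))/n$. Here $\kappa$ is the Fisher information of the standardized innovations and
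\[
d_\kappa^2=d^2+\pi^{-2}\arsinh^2\bigl(\sqrt{\kappa-1}\,\sin\pi d\bigr).
\]
The constant $d^2$ of the linear theory is therefore optimal only for Gaussian processes. For FARIMA processes with a regular innovation density we obtain the corresponding $d/n$ law for the nonlinear partial autocorrelation and for the conditional mutual information, and a non-Gaussian Fisher--Hartwig exponent for the entropy. For short-memory processes with $\kappa<\infty$, the exponential decay rate is the same as in the linear theory.
\end{abstract}

\section{Introduction}

The partial autocorrelation coefficient $\phi_{nn}$ is the standard measure of what the observation at lag $n$ adds to a forecast when the more recent observations are known. Its decay is well understood. For ARMA and other short-memory processes, Takemura \cite{takemura} showed that $\phi_{nn}$ has the same exponential rate as the AR($\infty$) coefficients; for orthogonal polynomials this is a theorem of Nevai and Totik \cite{nevai-totik}. For FARIMA processes with memory parameter $0<|d|<1/2$ we have $\phi_{nn}\sim d/n$, and the relative excess error caused by using $n$ observations instead of the infinite past is asymptotic to $d^2/n$ (\cite{hosking}, \cite{inoue-2002}, \cite{inoue-2008}). Section 1.2 of \cite{chigansky-kleptsyna} describes the universality of this law as follows.
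\begin{quote}
A striking feature of the asymptotics in the long memory case [\dots] is that it does not depend on any details of the covariance (or spectral density) other than $d$ [\dots]
\end{quote}

All of these results concern linear predictors. Suppose that the innovations are i.i.d.\ but not Gaussian. The best predictor from the infinite past is still linear. The best predictor from a finite past is in general nonlinear, and then $\phi_{nn}$ does not measure what lag $n$ really adds. It seems that the asymptotic error of this predictor has not been determined for non-Gaussian FARIMA processes.

In this paper we determine it for every innovation distribution with finite variance, and we derive the nonlinear form of the $d/n$ law. The answer depends on exactly one parameter besides $d$, namely the Fisher information of the innovations. The intuition is as follows. The truncated AR($\infty$) filter turns the data into the innovations plus a weak, slowly varying signal from the unobserved past. The signal is a sum of many small terms, so the unobserved innovations matter through their variance. The innovations inside the observation window act as noise in a location problem, so they matter through their Fisher information. The variance is the reciprocal of the Fisher information only in the Gaussian case, and the mismatch produces a new constant.

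The sharpest linear results are those of Inoue \cite{inoue-2008} for regularly varying coefficients, and of Chigansky and Kleptsyna \cite{chigansky-kleptsyna} and Cai \cite{cai} for fractional Gaussian noise; see \cite{babayan-ginovyan} for a survey. On nonlinear prediction of linear processes, Kanter \cite{kanter} and Shepp, Slepian and Wyner \cite{ssw} gave entropy bounds for the error from the infinite past, and \cite{ssw} also computes finite-past errors for MA(1) processes with particular innovation distributions. See also \cite{rosenblatt}. The entropy bounds give no information on the excess error studied here. The closest idea comes from filtering theory. Goggin \cite{goggin} showed that, in a diffusion limit of a state space model with non-Gaussian noise, it is asymptotically optimal to apply the score function to the data and then use a Kalman filter. Our predictor has the same form, although there is no finite-dimensional state. Our lower bound combines the idea of the van Trees inequality \cite{van-trees} with an exchangeable pair in the sense of Stein \cite{stein}. The passage from the prediction error to a single lag needs a further martingale argument, because the Durbin--Levinson recursion is not available.

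\section{Main results and their proofs}

Let $\{\epsilon_t\}_{t\in\mathbb Z}$ be real i.i.d.\ random variables with mean zero, normalized to have variance one, and let
\begin{equation}
\label{eq:model}
X_t=\sum_{i=0}^\infty\psi_i\epsilon_{t-i},\qquad \psi_0=1,\qquad \sum_{i=0}^\infty\psi_i^2<\infty .
\end{equation}
Write $\psi(z)=\sum\psi_iz^i$ and define the AR($\infty$) coefficients by $1/\psi(z)=1-\sum_{i\ge1}\pi_iz^i$, with $\pi_0=-1$. The Fisher information of the innovations is
\begin{equation}
\label{eq:fisher}
\kappa=\sup\bigl\{(Eg'(\epsilon_0))^2/Eg(\epsilon_0)^2 : g\in C_c^\infty(\R),\ Eg(\epsilon_0)^2>0\bigr\}.
\end{equation}
It is finite if and only if $\epsilon_0$ has an absolutely continuous density $p$ whose score $\ell=-p'/p$ is in $L^2(p)$, and then $\kappa=E\ell(\epsilon_0)^2$ (Section 4.4 of \cite{huber}). In that case $E\ell(\epsilon_0)=0$ and $E\epsilon_0\ell(\epsilon_0)=1$. Hence $\kappa\ge1$, with equality only for the Gaussian distribution.

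For a set $I$ of integers, let $P_I$ be the orthogonal projector onto the linear span of $\{X_t\}_{t\in I}$, and let $E_I$ be the conditional expectation given these variables. The excess errors of the best predictor and of the best linear predictor are
\[
\delta_n=E(X_{n+1}-E_{[1,n]}X_{n+1})^2-1,\qquad
\delta_n^{\lin}=E(X_{n+1}-P_{[1,n]}X_{n+1})^2-1 .
\]
We use two nonlinear versions of $\phi_{nn}$. The first is the partial correlation ratio $\eta_n\ge0$ (cf.\ \cite{doksum-samarov}), given by
\begin{equation}
\label{eq:eta}
\eta_n^2=\frac{E(E_{[0,n-1]}X_n-E_{[1,n-1]}X_n)^2}{E(X_n-E_{[1,n-1]}X_n)^2}
=\frac{\delta_{n-1}-\delta_n}{1+\delta_{n-1}} .
\end{equation}
With $P_I$ in place of $E_I$ this formula gives $\phi_{nn}^2$. The second is the conditional mutual information
\[
I_n=I(X_0;X_n\mid X_1,\dots,X_{n-1}),
\]
called partial autoinformation in \cite{von-wegner}. For a Gaussian process, $\eta_n=|\phi_{nn}|$ and $I_n=-\frac12\log(1-\phi_{nn}^2)$. Differential entropy is denoted by $H$.

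We say that the process has memory parameter $d$, where $0<|d|<1/2$, if
\begin{equation}
\label{eq:memory}
\psi_n\sim\frac{n^{d-1}L(n)}{\Gamma(d)},\qquad
-\pi_n\sim\frac{n^{-d-1}}{L(n)\Gamma(-d)}
\end{equation}
for a positive slowly varying function $L$. For $d>0$ this is the condition of Theorem 2.3 of \cite{inoue-2008}. A FARIMA process has $\psi(z)=(1-z)^{-d}\theta(z)/\phi(z)$, where the real polynomials $\theta,\phi$ have constant term one and no zeros in $|z|\le1$. It satisfies \eqref{eq:memory} with $L=\theta(1)/\phi(1)$. Define $d_\kappa>0$ by
\begin{equation}
\label{eq:dkappa}
d_\kappa^2=d^2+\frac1{\pi^2}\arsinh^2\bigl(\sqrt{\kappa-1}\,\sin\pi d\bigr),
\end{equation}
and read $d_\kappa^2/\kappa$ as $0$ when $\kappa=\infty$.

Our main theorem needs no further assumption on the innovations.

\begin{theorem}
\label{th:main}
Let the process \eqref{eq:model} have memory parameter $d$. Then
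\begin{equation}
\label{eq:main}
\lim_{n\to\infty}n\delta_n=\frac{d_\kappa^2}{\kappa},
\end{equation}
and the limit is strictly less than $d^2$ unless the innovations are Gaussian. Moreover, let $d>0$ and $a>0$, and put $\Sigma_n=X_{n+1}+\dots+X_{n+\lceil an\rceil}$. Then
\begin{equation}
\label{eq:horizon}
\lim_{n\to\infty}\frac{E(\Sigma_n-E_{[1,n]}\Sigma_n)^2}{E(\Sigma_n-P_{[1,n]}\Sigma_n)^2}
\end{equation}
exists, depends only on $(d,\kappa,a)$, and is strictly less than $1$ unless the innovations are Gaussian.
\end{theorem}

The second theorem is the nonlinear $d/n$ law.

\begin{theorem}
\label{th:pacf}
Let \eqref{eq:model} be a FARIMA process with $0<|d|<1/2$. Suppose that $\epsilon_0$ has moments of all orders and a density $p=e^{-V}$, where $V\in C^3(\R)$ and $V''$, $V'''$ are bounded. Then $\kappa<\infty$,
\begin{equation}
\label{eq:pacf}
\eta_n\sim\frac{d_\kappa}{\sqrt\kappa\,n},\qquad I_n\sim\frac{d_\kappa^2}{2n^2},
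\end{equation}
and
\begin{equation}
\label{eq:entropy}
H(X_1,\dots,X_n)=nH(\epsilon_0)+\frac{d_\kappa^2}{2}\log n+o(\log n).
\end{equation}
\end{theorem}

The third theorem shows that exponential rates are not affected by nonlinearity.

\begin{theorem}
\label{th:short}
For every process \eqref{eq:model} with $\kappa<\infty$ and every $n\ge 1$, we have $\delta_n^{\lin}/\kappa\le\delta_n\le\delta_n^{\lin}$. If in addition $\sum|\psi_i|<\infty$ and $\sum|\pi_i|<\infty$, then
\[
\limsup_{n\to\infty}\eta_n^{1/n}=\limsup_{n\to\infty}|\pi_n|^{1/n}.
\]
\end{theorem}

For Laplace innovations ($\kappa=2$) and $d=0.4$, the limit in \eqref{eq:main} is about $0.116$, against $d^2=0.16$. For uniform, exponential or discrete innovations, \eqref{eq:main} says that $\delta_n=o(\delta_n^{\lin})$; we do not determine the exact order in these cases. By \eqref{eq:horizon}, at horizons comparable to $n$ the gain appears in the leading term of the total error. Theorem \ref{th:pacf} covers, for example, the logistic distribution and finite mixtures of Gaussian densities. For $\kappa=1$, \eqref{eq:entropy} gives the Fisher--Hartwig exponent $d^2$ of the Toeplitz determinant \cite{widom}, and for $\kappa>1$ the exponent is strictly larger. The condition $\kappa<\infty$ cannot be dropped from Theorem \ref{th:short}: if $X_t=\epsilon_t+\epsilon_{t-1}/2$ with $\epsilon_t=\pm1$, then $\epsilon_t$ is the sign of $X_t$ and $\eta_n=0$ for $n\ge2$.

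The proofs rest on six lemmas. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|$ for the norm in $\R^n$, $\ell^2$ or $L^2$ of an interval. The constant $C$ may change from line to line.

We start from the truncated AR($\infty$) filter. Put $\xi_j=\epsilon_{1-j}$ for $j\ge1$. For $t\ge1$,
\begin{equation}
\label{eq:channel}
Y_t:=X_t-\sum_{i=1}^{t-1}\pi_iX_{t-i}=\epsilon_t+S_t,\qquad S_t=\sum_{j=1}^\infty K_{tj}\xi_j,
\end{equation}
where
\begin{equation}
\label{eq:K}
K_{tj}=-\sum_{i=0}^{t-1}\pi_i\psi_{t+j-1-i}=\sum_{i=0}^{j-1}\psi_i\pi_{t+j-1-i}.
\end{equation}
Both formulas follow from $\sum_{i=0}^m\pi_i\psi_{m-i}=0$ for $m\ge1$. These coefficients also occur in Section 3 of \cite{inoue-2008}. The vector $Y=(Y_1,\dots,Y_n)$ is an invertible linear function of $(X_1,\dots,X_n)$, and $\epsilon_{n+1}$ is independent of $(Y,S_{n+1})$. Therefore
\begin{equation}
\label{eq:delta}
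\delta_n=E\Var(S_{n+1}\mid Y).
\end{equation}
For given $n$, let $K:\ell^2\to\R^n$ be the matrix formed by the first $n$ rows of $(K_{tj})$, and let $K_{\cdot j}\in\R^n$ be its $j$-th column. Thus $Y=\epsilon+K\xi$, where $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ is independent of $\xi$.

\begin{lemma}
\label{lem:kernel}
Assume \eqref{eq:memory} and fix $d'\in(|d|,1/2)$. Then
\begin{equation}
\label{eq:Kbound}
|K_{tj}|\le C\,\frac{\max(t/j,\,j/t)^{d'}}{t+j},
\end{equation}
so that $\sum_jK_{tj}^2\le C/t$ and $\sum_tK_{tj}^2\le C/j$. If $t/n\to x>0$ and $j/n\to y>0$, then
\begin{equation}
\label{eq:Klimit}
nK_{tj}\to k(x,y):=\frac{\sin\pi d}{\pi}\,\frac{(y/x)^d}{x+y}.
\end{equation}
For a FARIMA process we also have $\sum_j(K_{t+1,j}-K_{tj})^2\le C/t^3$.
\end{lemma}

\begin{proof}
Exchanging $\{\psi_i\}$ and $\{-\pi_i\}$ replaces $(d,L)$ by $(-d,1/L)$, $K_{tj}$ by $-K_{jt}$, and $k(x,y)$ by $-k(y,x)$. So for \eqref{eq:Kbound} and \eqref{eq:Klimit} we may assume $d>0$. Put $A(n)=n^dL(n)$. We use Karamata's theorem, Potter's bounds and the uniform convergence theorem for regularly varying functions (Section 1.5 of \cite{bgt}).

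Split the last sum in \eqref{eq:K} at $i=j/2$. For $i<j/2$ the index of $\pi$ is comparable to $t+j$, and $\sum_{i<j}|\psi_i|\le CA(j)$. This part is at most $CA(j)/((t+j)A(t+j))\le C/(t+j)$. For $i\ge j/2$ we use
\[
|\psi_i|\le \frac{CA(j)}{j},\qquad \sum_{t\le m<t+j}|\pi_m|\le \frac{Cj}{(t+j)A(t)} .
\]
Since $A(j)/A(t)\le C\max(1,j/t)^{d'}$, we obtain \eqref{eq:Kbound}.

For small $\rho>0$, the terms with $i\le\rho n$ contribute at most $C\rho^d+o(1)$ to $|nK_{tj}|$. The other terms form a Riemann sum. Letting $\rho\downarrow0$ and using $-1/(\Gamma(d)\Gamma(-d))=d\sin(\pi d)/\pi$, we find
\[
nK_{tj}\to\frac{d\sin\pi d}{\pi}\int_0^yu^{d-1}(x+y-u)^{-d-1}\,du=k(x,y).
\]

Now consider a FARIMA process, with $d$ of either sign. The coefficients of $(1-z)^{s}$ times a function analytic on the closed unit disc are $O(m^{-1-s})$. Hence $\psi_0+\dots+\psi_m=O(m^d)$, the differences $\pi'_m=\pi_{m+1}-\pi_m$ are $O(m^{-2-d})$, and $\pi'_{m+1}-\pi'_m=O(m^{-3-d})$. In
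\[
K_{t+1,j}-K_{tj}=\sum_{i=0}^{j-1}\psi_i\pi'_{t+j-1-i},
\]
the part $i<j/2$ is $O(j^d(t+j)^{-2-d})$ by summation by parts. The part $i\ge j/2$ is $O(j^dt^{-1-d}/(t+j))$, as above. So the whole sum is $O(t^{-1}(j/t)^d/(t+j))$, which gives the last assertion.
\end{proof}

Let $\cK:L^2(0,\infty)\to L^2(0,1)$ be the operator $\cK v(x)=\int_0^\infty k(x,y)v(y)\,dy$. The next lemma shows that it is bounded. For $0<\kappa<\infty$ and $z\in L^2(0,\infty)$ put
\begin{align}
Q_\kappa(z)=\langle z,(1+\kappa\cK^*\cK)^{-1}z\rangle
&=\min_w\bigl\{|z-\cK^*w|^2+|w|^2/\kappa\bigr\}\label{eq:min}\\
&=\max_v\bigl\{2\langle z,v\rangle-|v|^2-\kappa|\cK v|^2\bigr\}.\label{eq:max}
\end{align}
These identities hold for any bounded operator between Hilbert spaces. The extrema are attained at $v_*=(1+\kappa\cK^*\cK)^{-1}z$ and $w_*=\kappa\cK v_*$. We set $Q_\infty=0$.

\begin{lemma}
\label{lem:constant}
The operator $\cK$ is bounded. For $z\ne0$, $Q_\kappa(z)$ is strictly decreasing in $\kappa$ and tends to $0$ as $\kappa\to\infty$. For $1\le\kappa<\infty$ we have $Q_\kappa(k(1,\cdot))=d_\kappa^2/\kappa$.
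\end{lemma}

\begin{proof}
The map $v\mapsto e^{-s/2}v(e^{-s})$ is unitary from $L^2(0,\infty)$ to $L^2(\R)$, and from $L^2(0,1)$ to $L^2(0,\infty)$. It turns $k(1,\cdot)$ into
\[
q(s)=\frac{\sin\pi d}{\pi}\,\frac{e^{-ds}}{2\cosh(s/2)},
\]
and $\cK^*$ into convolution with $q$. Since $q$ is integrable, $\cK$ is bounded. The Fourier transform is
\[
\hat q(\omega)=\int q(s)e^{-i\omega s}ds=\frac{\sin\pi d}{\cos\pi(d+i\omega)},\qquad
|\hat q(\omega)|^2=\frac{\sin^2\pi d}{\cosh^2\pi\omega-\sin^2\pi d}.
\]
If $\cK v=0$, then $\int k(x,y)v(y)\,dy=0$ for all $x>0$ by analyticity. Since $\hat q$ has no zeros, $v=0$. So $\cK$ is injective, and the second assertion follows from the spectral theorem.

By \eqref{eq:min},
\begin{equation}
\label{eq:wiener}
\kappa Q_\kappa(k(1,\cdot))=\min_{w\in L^2(0,\infty)}\frac1{2\pi}\int\bigl(\kappa|\hat q|^2|1-\hat w|^2+|\hat w|^2\bigr)\,d\omega .
\end{equation}
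This is a Wiener filtering problem in white noise. By the formula of Yovits and Jackson \cite{yovits-jackson}, its value is $(2\pi)^{-1}\int\log(1+\kappa|\hat q|^2)\,d\omega$. We include the short verification.

Let $\chi$ be the real even Schwartz function with $\hat\chi=\log(1+\kappa|\hat q|^2)$. Put $\chi_+=\chi1_{[0,\infty)}$ and $f=\sum_{m\ge1}\chi_+^{*m}/m!$. Then $f$ is supported on $[0,\infty)$, where it is bounded, integrable and continuous. Also $f(0)=\chi(0)$ and $|1+\hat f|^2=1+\kappa|\hat q|^2$. The integrand in \eqref{eq:wiener} equals
\[
|(1-\hat w)(1+\hat f)-1|^2+2\operatorname{Re}\hat f-2\operatorname{Re}(\hat w\hat f).
\]
The last term has integral zero, because $(w*f)(0)=0$. The middle term equals the integrable function $\kappa|\hat q|^2-|\hat f|^2$ and is the transform of $f(|s|)$, so its integral is $2\pi\chi(0)$. The first term vanishes for the admissible choice $\hat w=1-\exp(-\hat\chi_+)$. Hence the minimum is $\chi(0)$, as claimed.

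It remains to evaluate the integral. For $u>-1$ let $\Lambda(u)=(2\pi)^{-1}\int\log(1+u/\cosh^2\pi\omega)\,d\omega$. The substitution $x=\tanh\pi\omega$ gives
\[
\Lambda'(u)=\frac1{\pi^2}\int_0^1\frac{dx}{1+u-ux^2}=\frac{\arsinh\sqrt u}{\pi^2\sqrt{u(1+u)}}\qquad(u>0).
\]
Thus $\Lambda(u)=\pi^{-2}\arsinh^2\sqrt u$ for $u\ge0$, and by analyticity $\Lambda(u)=-\pi^{-2}\arcsin^2\sqrt{-u}$ for $-1<u\le0$. Therefore
\[
\chi(0)=\Lambda\bigl((\kappa-1)\sin^2\pi d\bigr)-\Lambda(-\sin^2\pi d)=d_\kappa^2 .\qedhere
\]
\end{proof}

In the next two lemmas we assume \eqref{eq:memory} and estimate a linear form in the unobserved innovations,
\begin{equation}
\label{eq:target}
Z_n=\sum_{j\ge1}z_{nj}\xi_j,\qquad\text{where } y\mapsto nz_{n,\lceil ny\rceil}\text{ converges to } z \text{ in }L^2(0,\infty).
\end{equation}
Both proofs use the following fact. If $\zeta_i$ are i.i.d.\ with mean zero and finite variance, and $\Theta=\sum h_i\zeta_i$ with $h\in\ell^2$, then
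\begin{equation}
\label{eq:ui}
E\min(\Theta^2,\Theta^4)=o(|h|^2)\qquad(|h|\to0).
\end{equation}
Indeed, write $\zeta_i$ as a bounded centered variable plus a centered variable of variance at most $\rho$, and split $\Theta=\Theta_1+\Theta_2$ accordingly. The left-hand side is at most $16E\Theta_1^4+4E\Theta_2^2\le C_\rho|h|^4+4\rho|h|^2$, and $\rho>0$ is arbitrary.

\begin{lemma}
\label{lem:upper}
Under \eqref{eq:target}, $\limsup_{n\to\infty}nE\Var(Z_n\mid Y)\le Q_\kappa(z)$.
\end{lemma}

\begin{proof}
Let $0<\kappa'<\kappa$. By centering and rescaling a function in \eqref{eq:fisher}, we find a smooth $g$, with $g$, $g'$, $g''$ bounded, such that
\[
Eg(\epsilon_0)=0,\qquad Eg'(\epsilon_0)=1,\qquad Eg(\epsilon_0)^2\le1/\kappa' .
\]
Fix $w\in C_c(0,1)$, put $w_t=w(t/n)/n$, and estimate $Z_n$ by
\begin{equation}
\label{eq:estimator}
\hat Z_n=\sum_{t=1}^nw_t\,g(Y_t).
\end{equation}
By \eqref{eq:channel} and Taylor's formula,
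\[
g(Y_t)=g(\epsilon_t)+S_t+(g'(\epsilon_t)-1)S_t+r_t,\qquad |r_t|\le C\min(|S_t|,S_t^2).
\]
If $w_t\ne0$, then $t$ is comparable to $n$. Hence $ES_t^2=O(1/n)$, and $\|r_t\|_2=o(n^{-1/2})$ uniformly by \eqref{eq:ui}. The variables $(g'(\epsilon_t)-1)S_t$ are orthogonal, so their contribution to $\hat Z_n$ has norm $O(1/n)$. Thus, in $L^2$,
\[
Z_n-\hat Z_n=\sum_j\Bigl(z_{nj}-\sum_tw_tK_{tj}\Bigr)\xi_j-\sum_tw_tg(\epsilon_t)+o(n^{-1/2}),
\]
and the two displayed terms are independent. By Lemma \ref{lem:kernel}, $n\sum_tw_tK_{t,\lceil ny\rceil}$ converges to $\cK^*w(y)$ and is dominated by the square integrable function $C\min(y^{-d'},y^{d'-1})$. Hence
\[
\limsup_{n\to\infty}nE(Z_n-\hat Z_n)^2\le|z-\cK^*w|^2+|w|^2/\kappa'.
\]
Take the infimum over $w$, use \eqref{eq:min}, and let $\kappa'\uparrow\kappa$.
\end{proof}

The converse inequality comes together with concentration of the conditional variance, which we will need for Theorem \ref{th:pacf}.

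\begin{lemma}
\label{lem:lower}
Under \eqref{eq:target}, $n\Var(Z_n\mid Y)\to Q_\kappa(z)$ in $L^1$.
\end{lemma}

\begin{proof}
For $\kappa=\infty$ this is Lemma \ref{lem:upper}, so let $\kappa<\infty$. We construct a random variable $T$ with $E[T\mid Y]=0$ which approximates the residual $U=Z_n-E[Z_n\mid Y]$.

For $e,h\in\R^n$ put $F(e)=\prod_{t=1}^n\sqrt{p(e_t)}$ and $\Phi(h)=F(\epsilon+h)/F(\epsilon)$. Let $\ell(\epsilon)$ be the vector with entries $\ell(\epsilon_t)$. Then, uniformly in $n$,
\begin{equation}
\label{eq:dqm}
\bigl\|\Phi(h)-1+\tfrac12\langle h,\ell(\epsilon)\rangle\bigr\|_2=o(|h|)\qquad(|h|\to0).
\end{equation}
To see this, recall that $\sqrt p$ has a weak derivative of squared norm $\kappa/4$. So $|\widehat{\sqrt p}|^2/2\pi$ is an even probability density with variance $\kappa/4$. Let $\zeta_t$ be i.i.d.\ with this density and put $\Theta=\sum h_t\zeta_t$. By Plancherel's theorem, the square of the left-hand side of \eqref{eq:dqm} is at most
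\[
\int|F(e+h)-F(e)-\langle h,\nabla F(e)\rangle|^2de=E|e^{i\Theta}-1-i\Theta|^2\le4E\min(\Theta^2,\Theta^4),
\]
and \eqref{eq:ui} applies.

Fix $M>0$, let $m(x,x')=(x-x')1_{\{|x|\le M,\,|x'|\le M\}}$, and define
\begin{align*}
T_j&=\int m(\xi_j,x)\,\Phi\bigl((\xi_j-x)K_{\cdot j}\bigr)\,p(x)\,dx,\\
T'_j&=\frac12\int m(\xi_j,x)(\xi_j-x)\,\Phi\bigl((\xi_j-x)K_{\cdot j}\bigr)\,p(x)\,dx .
\end{align*}
Both are in $L^2$, since $\|\Phi(h)\|_2\le1$. Let $\xi'$ be $\xi$ with its $j$-th coordinate replaced by an independent copy. Given $\xi$, the density of $Y$ is $F(y-K\xi)^2$. So for bounded $f$ and square integrable $J(\xi)$,
\[
E[T_jJ(\xi)f(Y)]=E\Bigl[m(\xi_j,\xi'_j)J(\xi)\int F(y-K\xi)F(y-K\xi')f(y)\,dy\Bigr].
\]
The pair $(\xi,\xi')$ is exchangeable, the integral is symmetric in it, and $m$ is antisymmetric. We may therefore replace $J(\xi)$ on the right by $(J(\xi)-J(\xi'))/2$. The choices $J=1$ and $J=Z_n$ give the exact identities
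\begin{equation}
\label{eq:stein}
E[T_j\mid Y]=0,\qquad E[T_jZ_n\mid Y]=z_{nj}E[T'_j\mid Y].
\end{equation}

Define the bounded functions $u(x)=Em(x,\epsilon_0)$ and $\tau(x)=\frac12E[m(x,\epsilon_0)(x-\epsilon_0)]$. Note that $Eu(\epsilon_0)=0$. Put $\bar\tau=E\tau(\epsilon_0)$ and $\sigma_u^2=Eu(\epsilon_0)^2$. Both numbers tend to $1$ as $M\to\infty$.

Fix $v\in C_c(0,\infty)$, put $v_j=v(j/n)/n$, and let $T=\sum_jv_jT_j$. If $v_j\ne0$, then $|K_{\cdot j}|=O(n^{-1/2})$ by Lemma \ref{lem:kernel}. By \eqref{eq:dqm}, in $L^2$ and uniformly in these $j$,
\begin{equation}
\label{eq:Tj}
T_j=u(\xi_j)-\tau(\xi_j)\langle K_{\cdot j},\ell(\epsilon)\rangle+o(n^{-1/2}),\qquad T'_j=\tau(\xi_j)+O(n^{-1/2}).
\end{equation}
Replacing $\tau(\xi_j)$ by $\bar\tau$ changes $T$ by a variable with second moment $\kappa\Var(\tau(\epsilon_0))\sum_jv_j^2|K_{\cdot j}|^2=O(n^{-2})$. Hence
\[
T=\sum_jv_ju(\xi_j)-\bar\tau\sum_{t=1}^n\Bigl(\sum_jK_{tj}v_j\Bigr)\ell(\epsilon_t)+o(n^{-1/2}).
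\]
On $(0,1)$ the function $n\sum_jK_{\lceil nx\rceil,j}v_j$ converges to $\cK v(x)$ and is dominated by $Cx^{-d'}$. Therefore
\begin{equation}
\label{eq:T2}
nET^2\to\sigma_u^2|v|^2+\kappa\bar\tau^2|\cK v|^2 .
\end{equation}
Next, $\sum_j|v_jz_{nj}|=O(1/n)$ and $\sum_jv_j^2z_{nj}^2=O(n^{-3})$. So \eqref{eq:stein} and \eqref{eq:Tj} give
\begin{equation}
\label{eq:UT}
nE[UT\mid Y]=nE\Bigl[\sum_jv_jz_{nj}T'_j\Bigm|Y\Bigr]\to\bar\tau\langle z,v\rangle\quad\text{in }L^2 .
\end{equation}
By \eqref{eq:T2}, \eqref{eq:UT} and Lemma \ref{lem:upper},
\[
\limsup_{n\to\infty}nE(U-T)^2\le Q_\kappa(z)-2\bar\tau\langle z,v\rangle+\sigma_u^2|v|^2+\kappa\bar\tau^2|\cK v|^2=:e(M,v).
\]
Since $\Var(Z_n\mid Y)=E[UT\mid Y]+E[U(U-T)\mid Y]$, it follows that
\[
\limsup_{n\to\infty}\|n\Var(Z_n\mid Y)-Q_\kappa(z)\|_1\le|\bar\tau\langle z,v\rangle-Q_\kappa(z)|+\sqrt{Q_\kappa(z)\,e(M,v)} .
\]
Let $M\to\infty$ and $v\to v_*$. Both terms tend to zero, by $\langle z,v_*\rangle=Q_\kappa(z)$ and \eqref{eq:max}.
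\end{proof}

By Lemma \ref{lem:kernel}, $Z_n=S_{n+1}$ satisfies \eqref{eq:target} with $z=k(1,\cdot)$. Writing $Q=d_\kappa^2/\kappa$, we obtain from \eqref{eq:delta} and Lemmas \ref{lem:constant} and \ref{lem:lower} that
\begin{equation}
\label{eq:condvar}
n\Var(S_{n+1}\mid Y)\to Q\ \text{ in }L^1,\qquad n\delta_n\to Q .
\end{equation}
To reach a single lag we must show that the last relation may be differenced. This is the task of the remaining two lemmas, in which the assumptions of Theorem \ref{th:pacf} are in force. Then $\ell=V'$ grows at most linearly, so $\kappa<\infty$ and $p$ is bounded. With $\ell_2=p''/p=\ell^2-\ell'$, integration by parts gives $E\ell'(\epsilon_0)=\kappa$ and $E\ell_2(\epsilon_0)=0$.

We write $O_*(n^{-s})$ for random variables whose $L^q$ norm is $O(n^{-s})$ for every $q<\infty$. Such bounds can be multiplied, and they are preserved by conditional expectations. A variable is called negligible if it is $O_*(n^{-s})$ for every $s$.

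We now fix the right end of the window and let its left end move. Put
\[
\cF_n=\sigma(X_{1-n},\dots,X_0),\qquad \cF_n^+=\sigma(X_{1-n},\dots,X_1).
\]
Let $E_n$ and $E_n^+$ be the corresponding conditional expectations, and let $\Delta_n=E_{n+1}-E_n$. Since $\pi_1=\psi_1$, the variables
\[
Z=X_1-\epsilon_1,\qquad Z'=X_2-\pi_1X_1-\epsilon_2
\]
depend only on $\{\epsilon_t\}_{t\le0}$. Define
\[
U_n=Z-E_nZ,\qquad W_n=Z'-E_nZ',\qquad c_n=E_n[U_nW_n].
\]
After a time shift by $n$, $Z$ and $Z'$ differ from $S_{n+1}$ and $S_{n+2}$ by linear functions of the observations. By Lemma \ref{lem:kernel} and the inequality $\|\sum h_j\xi_j\|_q\le C_q|h|$,
\begin{equation}
\label{eq:sizes}
U_n,\,W_n=O_*(n^{-1/2}),\qquad W_n-U_n=O_*(n^{-3/2}).
\end{equation}
Also $EU_n^2=\delta_n$. By \eqref{eq:condvar}, \eqref{eq:sizes} and H\"older's inequality,
\begin{equation}
\label{eq:cn}
nE_nU_n^2\to Q\quad\text{and}\quad nc_n\to Q\qquad\text{in every }L^q,\ q<\infty .
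\end{equation}

Let $y=X_1-E_nZ=\epsilon_1+U_n$ and let $k\in\{n,n+1\}$. Then $\cF_k^+$ is generated by $\cF_k$ and $y$. For an integrable function $J$ of $\{\epsilon_t\}_{t\le0}$, Bayes' formula reads
\begin{equation}
\label{eq:bayes}
E_k^+J=\frac{R_k(J)}{R_k(1)},\qquad R_k(J)=E_k\Bigl[J\,\frac{p(x-U_n)}{p(x)}\Bigr]\Big|_{x=y}.
\end{equation}
Let $B=\{|U_n|\le n^{-1/4}\}$. Let $G$ be the event that $|y|\le n^{1/4}$ and that $E_k1_B\ge1/2$ and $E_k^+1_B\ge1/2$ for both values of $k$. By Markov's inequality, $1_{B^c}$ and $1_{G^c}$ are negligible.

\begin{lemma}
\label{lem:bayes}
On $G$ we have $1/C\le R_k(1)\le C$ and, for $J=O_*(1)$,
\begin{equation}
\label{eq:expansion}
R_k(J)=E_kJ+\ell(y)E_k[JU_n]+\tfrac12\ell_2(y)E_k[JU_n^2]+O_*(n^{-3/2}).
\end{equation}
On the whole probability space, $D_n=E_n^+W_n$ satisfies
\begin{equation}
\label{eq:Dn}
D_n=c_n\ell(\epsilon_1)+O_*(n^{-3/2}),\qquad E_{n+1}D_n=\kappa c_n\Delta_nZ+O_*(n^{-2}).
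\end{equation}
\end{lemma}

\begin{proof}
For $|x|\le n^{1/4}$ and $|u|\le n^{-1/4}$, the assumptions on $V$ give
\begin{equation}
\label{eq:ratio}
\frac1C\le\frac{p(x-u)}{p(x)}\le C,\qquad
\frac{p(x-u)}{p(x)}=1+u\ell(x)+\frac{u^2}2\ell_2(x)+O\bigl(|u|^3(1+|x|)^3\bigr).
\end{equation}
Hence $1/C\le R_k(1_B)\le C$ on $G$, and the same holds for $R_k(1)=R_k(1_B)/E_k^+1_B$. It follows that $R_k(J1_{B^c})=R_k(1)E_k^+[J1_{B^c}]$ is negligible on $G$. In $R_k(J1_B)$ we insert the expansion \eqref{eq:ratio} and then remove $1_B$, again with negligible error. This proves \eqref{eq:expansion}.

Take $k=n$, first with $J=1$ and then with $J=\sqrt n\,W_n$. Since $E_nU_n=E_nW_n=0$, we get on $G$ that $R_n(1)=1+O_*(1/n)$ and
\[
D_n=c_n\ell(y)+\tfrac12e_n\ell_2(y)+O_*(n^{-2}),\qquad e_n=E_n[W_nU_n^2]=O_*(n^{-3/2}).
\]
This formula extends to the whole space, because $D_n$ and the two displayed terms are $O_*(1)$ and $1_{G^c}$ is negligible. Substituting $y=\epsilon_1+U_n$ gives
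\[
D_n=c_n\ell(\epsilon_1)+c_nU_n\ell'(\epsilon_1)+\tfrac12e_n\ell_2(\epsilon_1)+O_*(n^{-2}).
\]
The first formula in \eqref{eq:Dn} follows at once. For the second, we use that $\epsilon_1$ is independent of $\{\epsilon_t\}_{t\le0}$, that $\ell,\ell',\ell_2$ have means $0,\kappa,0$, and that $E_{n+1}U_n=\Delta_nZ$.
\end{proof}

\begin{lemma}
\label{lem:difference}
The differences $b_n=\delta_n-\delta_{n+1}=\|\Delta_nZ\|_2^2$ satisfy $n^2b_n\to Q$.
\end{lemma}

\begin{proof}
By stationarity we may compute $b_{n+1}$ from the prediction of $X_2$:
\[
b_{n+1}=\|E_{n+1}^+Z'-E_n^+Z'\|_2^2=\|\Delta_nZ'+D_{n+1}-D_n\|_2^2 .
\]
Since $E_{n+1}D_{n+1}=0$, this equals
\[
\|\Delta_nZ'\|_2^2-2E[\Delta_nZ'\,E_{n+1}D_n]+\|D_{n+1}-D_n\|_2^2 .
\]
By \eqref{eq:Dn},
\begin{align}
|b_{n+1}-b_n|\le{}&\bigl|\|\Delta_nZ'\|_2^2-\|\Delta_nZ\|_2^2\bigr|+2\kappa E|c_n\,\Delta_nZ\,\Delta_nZ'|\nonumber\\
&+Cn^{-2}\|\Delta_nZ'\|_2+Cn^{-3}+C\|c_{n+1}-c_n\|_2^2 .\label{eq:step}
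\end{align}
Fix $0<\rho<1$ and put $N'=\lfloor(1+\rho)N\rfloor$. We claim that for all sufficiently large $N$,
\begin{equation}
\label{eq:variation}
\sum_{n=N}^{N'-1}|b_{n+1}-b_n|\le C\sqrt\rho\,N^{-2}.
\end{equation}
Here and below the constants do not depend on $\rho$, but the threshold for $N$ may.

For $N\le n\le N'$ consider the martingales $\alpha_n=E_nU_N$ and $\beta_n=E_nW_N$. They start from zero and have increments $\Delta_nZ$ and $\Delta_nZ'$. Put
\[
\alpha^\sharp=\max_{N\le n\le N'}|\alpha_n|+\Bigl(\sum_{n=N}^{N'-1}(\Delta_nZ)^2\Bigr)^{1/2},
\]
and define $\beta^\sharp$ in the same way. By \eqref{eq:condvar}, $\|\alpha_{N'}\|_2^2=\delta_N-\delta_{N'}\le C\rho/N$. By \eqref{eq:sizes}, $\|\beta_{N'}-\alpha_{N'}\|_2\le CN^{-3/2}$. The inequalities of Doob and Burkholder now give
\[
\|\alpha^\sharp\|_2+\|\beta^\sharp\|_2\le C\sqrt{\rho/N},\qquad \alpha^\sharp,\,\beta^\sharp=O_*(N^{-1/2}).
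\]
Since $c_n$ is the conditional covariance of $U_N$ and $W_N$ given $\cF_n$, we have $|c_n|\le E_n[U_N^2+W_N^2]$. So Doob's inequality also gives $c^\sharp:=\max_{N\le n\le N'}|c_n|=O_*(1/N)$.

We sum the five terms in \eqref{eq:step} over $N\le n<N'$. By the Cauchy--Schwarz inequality and the orthogonality of martingale increments, the first three sums are at most
\[
\|\beta_{N'}-\alpha_{N'}\|_2\,\|\beta_{N'}+\alpha_{N'}\|_2,\qquad
2\kappa\|\alpha^\sharp\|_2\,\|c^\sharp\beta^\sharp\|_2,\qquad
CN^{-3/2}\|\beta_{N'}\|_2 .
\]
Each of these is at most $C\sqrt\rho\,N^{-2}$. The fourth sum is at most $C\rho N^{-2}$.

For the fifth, note that $c_n+\alpha_n\beta_n=E_n[U_NW_N]$ is a martingale and that
\[
\sum_{n=N}^{N'-1}(\alpha_{n+1}\beta_{n+1}-\alpha_n\beta_n)^2\le4(\alpha^\sharp\beta^\sharp)^2 .
\]
Hence
\[
\sum_{n=N}^{N'-1}\|c_{n+1}-c_n\|_2^2\le2\|c_{N'}-c_N+\alpha_{N'}\beta_{N'}\|_2^2+8E(\alpha^\sharp\beta^\sharp)^2 .
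\]
By \eqref{eq:cn}, $\|c_{N'}-c_N\|_2\le C\rho/N$. Also $|\alpha_{N'}\beta_{N'}|\le\alpha^\sharp\beta^\sharp$ and
\[
E(\alpha^\sharp\beta^\sharp)^2\le\|\alpha^\sharp\|_2\,\|\alpha^\sharp(\beta^\sharp)^2\|_2\le C\sqrt\rho\,N^{-2}.
\]
This proves \eqref{eq:variation}.

By \eqref{eq:variation}, $N^2b_N$ differs by at most $C\sqrt\rho$ from
\[
\frac{N^2}{N'-N}\sum_{n=N}^{N'-1}b_n=\frac{N^2(\delta_N-\delta_{N'})}{N'-N},
\]
which tends to $Q/(1+\rho)$ as $N\to\infty$. Letting $\rho\downarrow0$ completes the proof.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem \ref{th:main}]
The limit \eqref{eq:main} is contained in \eqref{eq:condvar}, which was derived from \eqref{eq:memory} alone. By Lemma \ref{lem:constant} it is strictly decreasing in $\kappa$, and it equals $d^2$ at $\kappa=1$. The proof of Lemma \ref{lem:upper} shows in addition that the constant is approached by the explicit predictors $\sum_{i=1}^n\pi_iX_{n+1-i}+\hat Z_n$, with $\hat Z_n$ as in \eqref{eq:estimator}.

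For \eqref{eq:horizon} put $m=\lceil an\rceil$ and $\Psi_i=\psi_0+\dots+\psi_i$. Since $d>0$, $\Psi_{\lfloor nx\rfloor}/\Psi_n\to x^d$ uniformly on bounded subsets of $[0,\infty)$. From $X_t=\sum_{s=1}^t\psi_{t-s}Y_s$ we see that, up to a linear function of $Y$,
\[
\frac{\Sigma_n}{n\Psi_n}=\frac1n\sum_{s=n+1}^{n+m}\frac{\Psi_{n+m-s}}{\Psi_n}\,\epsilon_s+\frac1n\sum_{s=n+1}^{n+m}\frac{\Psi_{n+m-s}}{\Psi_n}\,S_s .
\]
The first term is independent of $(\xi,Y)$, and $n$ times its variance tends to $\nu=a^{2d+1}/(2d+1)$. By Lemma \ref{lem:kernel} and dominated convergence, the second term satisfies \eqref{eq:target} with
\[
z(y)=\int_1^{1+a}(1+a-x)^dk(x,y)\,dx>0 .
\]
Thus Lemma \ref{lem:lower} determines the numerator of \eqref{eq:horizon}. The denominator is the same quantity computed for Gaussian innovations. Hence the limit is
\[
\frac{\nu+Q_\kappa(z)}{\nu+Q_1(z)},
\]
which is less than $1$ for $\kappa>1$ by Lemma \ref{lem:constant}.
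\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pacf}]
The formula for $\eta_n$ follows from \eqref{eq:eta} and Lemma \ref{lem:difference}.

We turn to $I_n$. The conditional density of $y$ given $\cF_k$, evaluated at $y$, is $p(y)R_k(1)$. Put $\lambda=R_n(1)/R_{n+1}(1)$. Both conditional densities are positive everywhere, so integration gives $E_{n+1}\lambda=1$ and $E_n^+\lambda=1$. By stationarity,
\[
I_{n+1}=-E\log\lambda=E[\lambda-1-\log\lambda].
\]

First we discard $G^c$. By Jensen's inequality, $\log(p(y)R_k(1))$ lies between $-C(1+y^2+E_kU_n^2)$ and $\log\sup p$. So $\log\lambda=O_*(1)$. Consider the events
\[
G_1=\{|y|\le n^{1/4},\ E_n^+1_B\ge1/2\}\in\cF_n^+,\qquad G_2=\{E_{n+1}1_B\ge1/2\}\in\cF_{n+1},
\]
both of which contain $G$. On $G_1\cap G_2$, \eqref{eq:ratio} gives $R_n(1)\le2R_n(1_B)\le C$ and $R_{n+1}(1)\ge R_{n+1}(1_B)\ge1/C$. Therefore
\[
E[\lambda1_{G^c}]\le P(G_1^c)+P(G_2^c)+CP(G^c)\le CP(G^c).
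\]
Hence $G^c$ contributes $o(n^{-2})$ to $I_{n+1}$.

On $G$, \eqref{eq:expansion} gives $R_{n+1}(1)=1+O_*(n^{-1/2})$ and
\[
R_{n+1}(1)-R_n(1)=\ell(y)\Delta_nZ+\tfrac12\ell_2(y)\Delta_n(U_n^2)+O_*(n^{-3/2}).
\]
Here
\[
\Delta_n(U_n^2)=E_{n+1}U_{n+1}^2-E_nU_n^2+(\Delta_nZ)^2 .
\]
This is $O_*(1/n)$, and it is $o(1/n)$ in $L^1$ by \eqref{eq:cn} and Lemma \ref{lem:difference}. So it is $o(1/n)$ in every $L^q$. Moreover,
\[
\|\Delta_nZ\|_3\le\|\Delta_nZ\|_2^{1/2}\|\Delta_nZ\|_6^{1/2}=O(n^{-3/4}),
\]
so a product of $\Delta_nZ$ with an $O_*(n^{-1/2})$ variable is $O(n^{-5/4})$ in $L^2$. It follows that
\[
(1-\lambda)1_G=\ell(\epsilon_1)\Delta_nZ+o(1/n)\quad\text{in }L^2 .
\]
The left-hand side is also $O_*(n^{-1/2})$, and the same interpolation gives $E[|1-\lambda|^31_G]=O(n^{-9/4})$. On $G$ the variable $\lambda$ is bounded above and below by positive constants, so $\lambda-1-\log\lambda=\frac12(1-\lambda)^2+O(|1-\lambda|^3)$. Since $\epsilon_1$ is independent of $\Delta_nZ$, we conclude that
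\[
I_{n+1}=\frac\kappa2\,b_n+o(n^{-2})\sim\frac{d_\kappa^2}{2n^2}.
\]

Finally let $h_n=H(X_1\mid\cF_n)$, with $\cF_0$ trivial. Conditioning on all of $\{\epsilon_t\}_{t\le0}$ gives $h_n\ge H(\epsilon_0)$. Gibbs' inequality gives $h_n\le EV(\epsilon_1+U_n)\le H(\epsilon_0)+C\delta_n$. Thus $h_n\to H(\epsilon_0)$. Since $h_{n-1}-h_n=I_n$,
\[
h_n-H(\epsilon_0)=\sum_{m>n}I_m\sim\frac{d_\kappa^2}{2n}.
\]
The chain rule $H(X_1,\dots,X_n)=h_0+\dots+h_{n-1}$ now yields \eqref{eq:entropy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:short}]
Clearly $\delta_n\le\delta_n^{\lin}$. For the other inequality we use the argument of van Trees. Let $z=(K_{n+1,j})_{j\ge1}$. By \eqref{eq:channel}, $\delta_n^{\lin}=\min_w\{|z-K^*w|^2+|w|^2\}$. By \eqref{eq:min} and \eqref{eq:max} for the operator $K$,
\[
\delta_n^{\lin}=\sup_v\bigl\{2\langle z,v\rangle-|v|^2-|Kv|^2\bigr\},
\]
where it suffices to take finitely supported $v\in\ell^2$. For such $v$ put
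\[
T=\kappa^{-1}\Bigl(\sum_jv_j\ell(\xi_j)-\langle Kv,\ell(\epsilon)\rangle\Bigr).
\]
Since $Y=\epsilon+K\xi$, integration by parts gives $E[Tf(Y)]=0$ for all $f\in C_c^\infty(\R^n)$. So $E[T\mid Y]=0$, and by \eqref{eq:delta},
\[
\delta_n\ge2E[S_{n+1}T]-ET^2=\kappa^{-1}\bigl(2\langle z,v\rangle-|v|^2-|Kv|^2\bigr).
\]
Hence $\delta_n\ge\delta_n^{\lin}/\kappa$.

If both coefficient sequences are absolutely summable, then $\delta_n^{\lin}\to0$. By \eqref{eq:eta} and its linear counterpart, $\delta_n$ is comparable to $\sum_{m>n}\eta_m^2$ and $\delta_n^{\lin}$ is comparable to $\sum_{m>n}\phi_{mm}^2$. A summable nonnegative sequence and its sequence of tails have the same upper exponential rate. Therefore $\limsup\eta_n^{1/n}=\limsup|\phi_{nn}|^{1/n}$. By Theorem 2.1 of \cite{takemura}, under the same summability assumptions this equals $\limsup|\pi_n|^{1/n}$.
\end{proof}

\end{document}
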